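\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\gen}{gen}

\begin{document}

\title{More Rounds Do Not Require a Longer Proof of the Generalization Bound in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bound of Chor, Sefidgaran and Zaidi on the expected generalization error of $R$-round Federated Learning with an $L$-smooth Bregman loss. Their proof treats two rounds through four auxiliary lemmas and sketches the general case. We give one short argument for every $R$: the generalization error is an average of covariances, and each covariance is split once, at the round in which its sample is used. The resulting bound is two-sided and holds for all learning rates. It implies the original inequality, with the original constants, when $R\le 2$ or when the learning rates are at most $2/L$. Some restriction is unavoidable, because the inequality as printed is false. An explicit example violates it for every $R\ge 3$, and also for every constant learning rate above $2/L$ when $R$ is large and odd.
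\end{abstract}

\section{Introduction and Problem Setup}

Suppose that $K$ clients train a common model with the help of a server. Client $k\in[K]$ holds $n$ samples $Z_k^{(1)},\dots,Z_k^{(n)}$. All $nK$ samples are independent, with law $\mu$ on $\mathcal Z\subseteq\mathbb R^d$, and together they form the dataset $S$. Training has $R$ rounds of $\tau=n/R$ steps. In round $r$, client $k$ reads the block $S_{k,r}=(Z_k^{(i)})_{i\in I_r}$, where $I_r=\{(r-1)\tau+1,\dots,r\tau\}$.

The models lie in a hypothesis space $\mathcal W\subseteq\mathbb R^d$ and start from fixed points $W_k^{(1,0)}$. Given a loss $\ell$ and learning rates $\eta_{r,t}>0$, each client performs the Stochastic Gradient Descent (SGD) steps
\begin{equation}
W_k^{(r,t)}=W_k^{(r,t-1)}-\eta_{r,t}\nabla\ell\big(Z_k^{((r-1)\tau+t)},W_k^{(r,t-1)}\big)
\end{equation}
for $t\in[\tau]$. The server then averages and broadcasts:
\begin{equation}
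\Wb^{(r)}=\frac1K\sum_{k=1}^K W_k^{(r,\tau)},\qquad W_k^{(r+1,0)}=\Wb^{(r)}.
\end{equation}
This Federated Learning (FL) algorithm is called FL-SGD, and its output is $\Wb=\Wb^{(R)}$. The generalization error of a model $w$ on a finite family $D$ of samples is
\begin{equation}
\gen(D,w)=\E_{Z\sim\mu}[\ell(Z,w)]-\frac1{|D|}\sum_{Z\in D}\ell(Z,w).
\end{equation}

Chor, Sefidgaran and Zaidi \cite[Theorem~1]{csz} bound $\E[\gen(S,\Wb)]$ by quantities that each concern one client in one round. The obstacle is that a sample, once used, reaches every client through the server. Their proof follows this influence round by round. We ask:

\smallskip
\textit{Can all rounds be handled at once, and for which learning rates does the bound hold?}

\subsection{Main Contributions}

Our main contribution is the proof in Section~\ref{sec:proof}. For a Bregman loss, the expected generalization error is a \emph{linear} functional of the output model. For a sample used in round $r$, we apply this functional to
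\[
\Wb=\Wb^{(r)}+\big(\Wb-\Wb^{(r)}\big),
\]
and the two summands give the two terms of the bound. This one split replaces the three leave-one-out expansions of \cite{csz}, its separate treatment of $R=2$ and of the first round, and its case analysis over pairs of rounds. We use only two elementary lemmas, and prove both.

The theorem of \cite{csz} cannot be proved exactly as printed. It allows arbitrary learning rates, and for $R\ge3$ it can fail when they are large (Proposition~\ref{prop:false}). Theorem~\ref{th:main} has the same terms with corrected coefficients, holds for all learning rates, and also gives a lower bound. It implies the printed inequality if $R\le2$ or if the rates are at most $2/L$ (Corollary~\ref{cor:printed}). Neither threshold can be raised.

\subsection{Related Works}

The closest work is \cite{csz}, and we know of no other proof of its bound. From it we keep the use of smoothness and the Cauchy--Schwarz inequality on the gradients of later rounds. The case $R=1$ is due to Barnes, Dytso and Poor \cite[Theorem~4]{bdp}. They observed that the nonlinear part of a Bregman loss cancels in expectation, so that averaging gains a factor $1/K$. The later multi-round bounds of \cite{lessons,streaming} are information-theoretic and have a different form.

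Our tools are classical. Lemma~\ref{lem:cov} is a version of Efron's covariance formula \cite{efron}, with the arguments of the divergence in the opposite order. Exchanging a sample with an independent copy is the basic device of stability theory \cite{be,ssss}. Hardt, Recht and Singer \cite{hrs} used the non-expansiveness of gradient steps to prove the stability of SGD, and \cite{snw,lsl} carry that method over to FL and local SGD.

\subsection{Notations and Organization of the Paper}

Section~\ref{sec:results} states the results, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:proof} proves the theorem. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Gradients of $\ell$ are taken in the model. Empty sums are $0$ and empty products are $1$. We also number the steps of a client consecutively, writing $\eta_s=\eta_{r,t}$ for $s=(r-1)\tau+t$.

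\section{Main Results}\label{sec:results}

\subsection{Assumptions and Some Preliminaries}

The two assumptions are those of \cite{csz}.

\begin{assumption}\label{as:bregman}
For a strictly convex $C^1$ function $F\colon\mathbb R^d\to\mathbb R$,
\[
\ell(z,w)=D_F(w,z)\coloneqq F(w)-F(z)-\langle\nabla F(z),w-z\rangle .
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
The map $\nabla F$ is $L$-Lipschitz on $\mathcal W$.
\end{assumption}

Thus $\nabla\ell(z,w)=\nabla F(w)-\nabla F(z)$. We fix two points that \cite{csz} leaves implicit. First, the expectations must exist, so we take $\E[D_F(0,Z)]$ and $\E\|\nabla F(Z)\|^2$ to be finite. By Assumption~\ref{as:smooth}, all iterates are then square integrable. Second, the loss is evaluated at averages of models, so we take $\mathcal W$ to be convex. (A set closed under averaging has a convex closure, to which Assumption~\ref{as:smooth} extends by continuity.) Remark~\ref{rem:W} discusses arbitrary sets.

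Let $m=\E[\nabla F(Z)]$. For a sample $Z$ and a square integrable random vector $X$, define the covariance
\begin{equation}
C_Z(X)\coloneqq\E\langle\nabla F(Z)-m,\,X\rangle .
\end{equation}
It is linear in $X$, and it vanishes if $X$ is independent of $Z$.

\begin{lemma}[Covariance identity]\label{lem:cov}
For any square integrable model $W$, however it depends on $D$,
\[
\E[\gen(D,W)]=\frac1{|D|}\sum_{Z\in D}C_Z(W).
\]
\end{lemma}

\begin{IEEEproof}
Write
\[
\ell(z,w)=\big(F(w)-F(0)\big)+D_F(0,z)-\langle\nabla F(z),w\rangle .
\]
In $\gen(D,W)$, the first term cancels, the second contributes a variable of mean zero, and the third contributes $|D|^{-1}\sum_{Z\in D}\langle\nabla F(Z)-m,W\rangle$.
\end{IEEEproof}

\begin{lemma}[One gradient step]\label{lem:step}
Suppose that an SGD step with a given sample and rate $\eta$ maps $w,w'\in\mathcal W$ to $w_+,w'_+\in\mathcal W$. Then
\[
\|w_+-w'_+\|\le\max\{1,L\eta-1\}\,\|w-w'\|.
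\]
\end{lemma}

This standard estimate reflects the fact that the eigenvalues of $I-\eta\nabla^2F$ lie in $[1-L\eta,1]$. The Appendix proves it without assuming that $F$ has second derivatives.

\subsection{Upper Bound on the Expected Generalization Error}\label{ssec:bound}

Let $\tilde Z_k^{(i)}\sim\mu$ be independent of $S$. For $i\in I_r$, let $W_{k\setminus i}^{(r,\tau)}$ be the value of $W_k^{(r,\tau)}$ when $\tilde Z_k^{(i)}$ replaces $Z_k^{(i)}$. Let
\[
\mathcal A'(r-1,S_{k,r})\coloneqq\E\big[W_k^{(r,\tau)}\,\big|\,S_{k,r}\big]
\]
be the local model averaged over the data of the earlier rounds. The bound is built from
\begin{align*}
G&\coloneqq\frac1{RK^2}\sum_{r=1}^R\sum_{k=1}^K\E\big[\gen\big(S_{k,r},\mathcal A'(r-1,S_{k,r})\big)\big],\\
T_r&\coloneqq\frac1{nK^2}\sum_{i\in I_r}\sum_{k=1}^K
\E\Big[\|\nabla F(\tilde Z_k^{(i)})\|\,\|W_{k\setminus i}^{(r,\tau)}-W_k^{(r,\tau)}\|\Big].
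\end{align*}
In this notation, Theorem~1 of \cite{csz} asserts\footnote{For $r=1$, the statement in \cite{csz} writes $W_k^{(1,0)}$ for the local SGD output. We read this as the starting point, in agreement with Corollary~1 and Lemma~3 there; otherwise the bound would be $0$ for $R=1$. Also, the expectation in $T_r$ includes the earlier rounds, on which its integrand depends.} that
\begin{equation}\label{eq:printed}
\E[\gen(S,\Wb)]\le G+L\sum_{r=1}^{R-1}b_{r+1}T_r,
\end{equation}
where
\[
b_{r+1}\coloneqq\sum_{q=r+1}^R\sum_{t=1}^\tau\eta_{q,t}\prod_{h=1}^{t-1}(1+L\eta_{q,h}).
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:bregman} and~\ref{as:smooth} hold. For every $R$ and all learning rates,
\begin{equation}\label{eq:main}
\big|\E[\gen(S,\Wb)]-G\big|\le L\sum_{r=1}^{R-1}c_{r+1}T_r,
\end{equation}
where $\rho_h\coloneqq\max\{1,L\eta_h-1\}$ and
\[
c_{r+1}\coloneqq\sum_{s=r\tau+1}^{n}\eta_s\prod_{h=r\tau+1}^{s-1}\rho_h .
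\]
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{corollary}\label{cor:printed}
Suppose that $\eta_{q,t}\le 2/L$ for all $t$ and all rounds $1<q<R$, which is no restriction when $R\le2$. Then $c_{r+1}\le b_{r+1}$ for all $r\in[R-1]$, and so \eqref{eq:printed} holds.
\end{corollary}

\begin{IEEEproof}
Consider the product that multiplies $\eta_{q,t}$ in $c_{r+1}$. Its factors from rounds $r+1,\dots,q-1$ equal $1$. Its factors from round $q$ are at most $1+L\eta_{q,h}$, for $h=1,\dots,t-1$.
\end{IEEEproof}

\begin{remark}\label{rem:W}
Convexity of $\mathcal W$ is used only in Lemma~\ref{lem:step}. On any set containing the iterates, the triangle inequality gives that lemma with the factor $1+L\eta$, so Theorem~\ref{th:main} holds with $\rho_h=1+L\eta_h$. For $R\le 2$ the coefficients are then exactly those of \eqref{eq:printed}. For $R\ge3$ we claim \eqref{eq:printed} only when $\mathcal W$ is convex.
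\end{remark}

\subsection{Effect of Communication Rounds $R$}

For $R=1$, the right side of \eqref{eq:main} is zero, and we recover the identity of \cite[Theorem~4]{bdp} and \cite[Corollary~1]{csz}. For general $R$ and a constant rate $\eta\le2/L$,
\begin{align*}
Lc_{r+1}&=(R-r)\,\tau L\eta,\\
Lb_{r+1}&=(R-r)\big((1+L\eta)^\tau-1\big).
\end{align*}
The dependence on the length of a round thus improves from exponential to linear.

The difficulty with \eqref{eq:printed} begins at $R=3$. The product in $b_{r+1}$ restarts in every round, as if a perturbation entered each round no larger than it left round $r$. But aggregation need not reduce a perturbation that all clients share. This is the gap in item~(iii) of \cite[Section~IV-B]{csz}, and it affects the statement itself.

\begin{proposition}\label{prop:false}
For every $K$ and $L$, there are $F$ and $\mu$ satisfying Assumptions~\ref{as:bregman} and~\ref{as:smooth} such that, with $n=R$, inequality \eqref{eq:printed} fails
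\begin{itemize}
\item[(i)] for every $R\ge3$, with suitable learning rates;
\item[(ii)] for every constant rate $\eta>2/L$, when $R$ is odd and large enough.
\end{itemize}
\end{proposition}

\section{An Exactly Solvable Example}\label{sec:example}

We prove Proposition~\ref{prop:false}. Take $\mathcal W=\mathbb R$, $F(w)=w^2/2$ and $L=1$. Let $\mu$ be uniform on $\{-1,1\}$, let $\tau=1$, and start all clients at $0$. Then
\[
\Wb=\frac1K\sum_{k=1}^K\sum_{r=1}^R\eta_r\prod_{q>r}(1-\eta_q)\,Z_k^{(r)}
\]
and $\mathcal A'(r-1,S_{k,r})=\eta_rZ_k^{(r)}$. Here $C_Z(X)=\E[ZX]$, so Lemma~\ref{lem:cov} and a telescoping sum give
\[
\E[\gen(S,\Wb)]=\frac{1-\prod_r(1-\eta_r)}{RK},\qquad G=\frac{\sum_r\eta_r}{RK}.
\]
Replacing a sample $Z$ of round $r$ by $\tilde Z$ moves the local model by $\eta_r(\tilde Z-Z)$. Since $|\tilde Z|=1$ and $\E|\tilde Z-Z|=1$, we get $T_r=\eta_r/(RK)$. Also $b_{r+1}=\sum_{q>r}\eta_q$. Hence \eqref{eq:printed} reads
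\begin{equation}\label{eq:poly}
1-\prod_r(1-\eta_r)\le\sum_r\eta_r+\sum_{r<q}\eta_r\eta_q .
\end{equation}

For $R=3$ and $\eta_1=\eta_2=\eta_3=7$, this says $217\le168$. By continuity, the failure persists if further rounds with small enough rates are appended, which proves (i). For a constant rate $\eta>2$ and odd $R$, the left side of \eqref{eq:poly} is $1+(\eta-1)^R$ and the right side is quadratic in $R$, which proves (ii). For general $L$, multiply $F$ by $L$ and divide the rates by $L$. This leaves the iterates unchanged and multiplies both sides of \eqref{eq:printed} by $L$.\hfill\IEEEQED

\smallskip
The failure does not depend on the footnote in Section~\ref{ssec:bound}. The literal reading only removes $\eta_1$ from the first sum in \eqref{eq:poly}, and here the integrand of $T_r$ involves round $r$ alone.

The example also shows that \eqref{eq:main} is tight. For $R\ge2$ and a constant rate $\eta\le2$, its two sides, multiplied by $RK$, are $|1-(1-\eta)^R-R\eta|$ and $\binom R2\eta^2$. Their ratio tends to $1$ as $\eta\to0$.

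\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Fix a sample $Z=Z_k^{(i)}$ with $i\in I_r$. Put $\tilde Z=\tilde Z_k^{(i)}$ and $X=\Wb-\Wb^{(r)}$.

\subsection{Rounds up to $r$}

For $j\ne k$, the model $W_j^{(r,\tau)}$ is independent of $Z$, so $C_Z(\Wb^{(r)})=\frac1KC_Z(W_k^{(r,\tau)})$. Since $Z$ belongs to $S_{k,r}$, replacing a model by its conditional mean given $S_{k,r}$ does not change $C_Z$. Therefore
\begin{equation}\label{eq:split}
C_Z(\Wb)=\frac1K\,C_Z\big(\mathcal A'(r-1,S_{k,r})\big)+C_Z(X).
\end{equation}
Average \eqref{eq:split} over the $nK$ samples. By Lemma~\ref{lem:cov} and $n=R\tau$, the left side becomes $\E[\gen(S,\Wb)]$ and the first term on the right becomes $G$. As $X=0$ for $r=R$, it remains to show for $r<R$ that
\begin{equation}\label{eq:goal}
|C_Z(X)|\le Lc_{r+1}\,\E\big[\|\nabla F(\tilde Z)\|\,\delta\big],
\end{equation}
where $\delta\coloneqq\frac1K\|W_{k\setminus i}^{(r,\tau)}-W_k^{(r,\tau)}\|$.

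\subsection{Rounds after $r$}

Let $U_{j,s}$ be the model that client $j$ holds just before its $s$-th step. Aggregation preserves the mean of the local models, so
\begin{equation}\label{eq:X}
X=\frac1K\sum_{j=1}^K\sum_{s=r\tau+1}^n\eta_s\big(\nabla F(Z_j^{(s)})-\nabla F(U_{j,s})\big).
\end{equation}
Run the algorithm again with $\tilde Z$ in place of $Z$, and mark this run by a tilde. The two runs start round $r+1$ from models at distance $\delta$, and they read the same samples from then on. Step $s$ multiplies the largest distance between corresponding local models by at most $\rho_s$ (Lemma~\ref{lem:step}), and aggregation cannot increase it. Thus, for all $j$ and all $s>r\tau$,
\[
\|\tilde U_{j,s}-U_{j,s}\|\le\delta\prod_{h=r\tau+1}^{s-1}\rho_h .
\]
By \eqref{eq:X} and Assumption~\ref{as:smooth}, it follows that $\|\tilde X-X\|\le Lc_{r+1}\delta$.

Finally, $(\tilde Z,\tilde X)$ has the same law as $(Z,X)$, and $\tilde Z$ is independent of $X$. Hence
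\[
C_Z(X)=\E\langle\nabla F(\tilde Z),\,\tilde X-X\rangle ,
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:goal}.\hfill\IEEEQED

\appendices
\section{Proof of Lemma \ref{lem:step}}

The sample cancels in $w_+-w'_+$. With $\rho=\max\{1,L\eta-1\}$, the claim is therefore
\begin{equation}\label{eq:step}
\|w-w'-\eta(\nabla F(w)-\nabla F(w'))\|\le\rho\,\|w-w'\|.
\end{equation}

Let $w,w'$ first be interior points of $\mathcal W$. If $F$ is $C^2$, then $\nabla F(w)-\nabla F(w')=H(w-w')$, where $H$ is the average of $\nabla^2F$ along the segment $[w',w]$. The matrix $H$ is symmetric with eigenvalues in $[0,L]$. So $I-\eta H$ has operator norm at most $\rho$, and \eqref{eq:step} holds. For general $F$, apply this to the convolution $F_\varepsilon$ of $F$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. For small $\varepsilon$, this function is convex and has an $L$-Lipschitz gradient near the segment, and $\nabla F_\varepsilon\to\nabla F$ as $\varepsilon\to0$.

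If the interior of the convex set $\mathcal W$ is nonempty, it is dense in $\mathcal W$, and \eqref{eq:step} extends to all of $\mathcal W$ by continuity. Otherwise, apply the same argument to the restriction of $F$ to the affine hull of $\mathcal W$. This replaces $\nabla F$ by its orthogonal projection onto the direction space of the hull. The projection does not alter \eqref{eq:step}, because
\[
\eta\big(\nabla F(w)-\nabla F(w')\big)=(w-w')-(w_+-w'_+)
\]
already lies in that space.\hfill\IEEEQED

\end{document}
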